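# The Worst-Case Value of Link Prediction for Asynchronous Federated Learning with Irrevocable Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless federated learning client must decide when to stop training and commit to an upload, usually with only a short forecast of its link. We determine, up to logarithmic factors, what this uncertainty costs the best possible algorithm. We consider $N$ clients whose computation and uplink rates follow arbitrary sequences fixed in advance. An upload suspends training, cannot be cancelled, and lasts at most $W$ slots. The link is known $P<W$ slots ahead, computation rates differ by at most a factor $\kappa\le\infty$, and downlink broadcast is free. We study long tasks with smooth nonconvex losses, bounded gradient variance, and a target accuracy above the data-heterogeneity floor. In the worst case over environments and noise levels, the optimal slowdown relative to the best algorithm that knows the entire future is, up to logarithmic factors,

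$$\min\big\{N^{1/2},\ R^{1/2},\ (\kappa^2N)^{1/4},\ (\kappa R)^{1/3}\big\},\qquad R=W/(P+1).$$

The upper bound is attained by a strategy that randomly withholds uploads. The lower bound covers all randomized algorithms, including those that schedule uploads from observed gradients. Deterministic link-based triggers can be quadratically worse.

**Index Terms**—Asynchronous federated learning, link prediction, dynamic environments, time complexity, competitive analysis

## 1 Introduction

Federated learning (FL) trains a shared model on devices that keep their data local [2]. On mobile devices, the resources available for this task change quickly. Signal blockage can stall a transmission, and other workloads can take over the processor. A client that starts an upload at the wrong moment loses training time and delivers an outdated result.

Wu, Boban and Dressler [1] model this situation with per-slot computation and communication tokens. Their clients inspect a forecast of the link and move each upload to a favorable moment, which improves accuracy in experiments. Their convergence bound does not involve the forecast. This leaves two design questions open: how much can link prediction accelerate learning, and how should clients act when the forecast is shorter than an outage?

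In this paper, we answer both questions in the worst case, up to logarithmic factors. We keep the token model and irrevocable uploads of [1], and let the server broadcast over the free downlink. Losses are smooth and possibly nonconvex, and the target gradient norm is at least five times the discrepancy between local and global gradients. The benchmark is the best *clairvoyant* algorithm, which knows all future tokens and may use any training, uploading and aggregation rule.

Our contributions are the following.

1) We design a randomized strategy whose slowdown on long tasks is $\tilde O(\rho)$ in every environment, where $\rho$ is the expression in the abstract. Each client needs only its own link forecast.
2) We prove that, for a suitable noise level, every algorithm has slowdown $\Omega(\rho)$. When outages are long, perfect prediction is thus worth a factor of about $\sqrt N$ under erratic computation and $N^{1/4}$ under steady computation. A horizon comparable to $W$ leaves only logarithmic factors.
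3) We show that deterministic link-based triggers, including that of [1], have worst-case slowdown $\Omega(\min\{N,R,\sqrt{\kappa N}\})$. In contrast, cancellable uploads give a logarithmic slowdown without any prediction.

Section 2 reviews earlier work, and Section 3 describes the system and the strategy. Section 4 states the main results and proves the upper bounds. Section 5 constructs the hard environments, and Section 6 concludes.

## 2 Related Work

### 2.1 Modelling Dynamic Resources

Classical analyses of asynchronous FL take the delays as given [3], [4]. The graph oracle model [5] also fixes the communication pattern in advance.

The closest theory is that of optimal time complexity. Tyurin and Richtárik [6] treat fixed computation times. Tyurin [7] and Maranjyan et al. [8] allow arbitrary computation dynamics with free communication. Communication times are included in [9], which also has an upper bound for changing times. Its lower bound concerns fixed times and zero-respecting methods, and is tight up to $\log N$. It lets workers send any number of messages in parallel, so it does not capture the cost of committing to an upload. In our setting both resources vary, and this commitment creates a polynomial gap between online and clairvoyant algorithms.

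### 2.2 Scheduling with Predictions

Channel-aware scheduling for asynchronous FL is studied in [10], [11], and predictable satellite contacts are exploited in [12]. Twelftree et al. [13] compare a forecast-driven synchronization rule with a one-step clairvoyant rule. Competitive ratios over adversarial channels are known for the age of information [14]. We know of no earlier result that relates the prediction horizon to the optimal time complexity of learning.

### 2.3 Proof Techniques

Collecting a fresh batch and discarding late results follows Rennala SGD [6], and the randomized output follows [15]. Choosing a dyadic class at random is the classify-and-select method of online admission control [16]. Acting with probability $N^{-1/2}$ resembles sifting in leader election [17].

Our hard loss builds on the zero-chains and random rotations of [18], [19]. Chains whose links involve several coordinates appear in [20], [21], and we claim no novelty for that device. The new parts are the analysis of withheld uploads (Lemmas 4.5 and 4.6) and the environments that match it.

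**TABLE 1: Main notation**

| Notation | Definition |
|---|---|
| $s_t^i,\ c_t^i$ | computation and link tokens of client $i$ in slot $t$ |
| $a^i(t)$ | last slot of an upload started in slot $t$ |
| $W,\ P,\ R$ | bound on upload duration, prediction horizon, $W/(P+1)$ |
| $\kappa$ | $s_{\max}/s_{\min}$, infinite if $s_{\min}=0$ |
| $b,\ \gamma,\ Y$ | batch size, learning rate, required number of gradients |
| $V(T)$ | yield of the environment up to slot $T$ |
| $c,\ C$ | positive universal constants that may change between uses |

## 3 System Design

### 3.1 Learning Objective

The system starts from $\mathbf 0$ and seeks a model with $\|\nabla F(\mathbf x)\|\le\epsilon$. Client $i$ obtains stochastic gradients of its local loss $f^i$. The smoothness $L$, noise level $\sigma$ and heterogeneity $\phi$ are defined in Section 4.1.

An algorithm *solves gap $\Delta$ by slot $T$* in an environment if, for every such problem with $F(\mathbf 0)-\inf F\le\Delta$, in any dimension, the server's output after slot $T$ meets the target with probability at least $3/4$. Algorithms know $\Delta$, $T$ and all parameters.

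Let $b$ be the smallest power of two with $b\ge\max\{1,25\sigma^2/\epsilon^2\}$, and set

$$\gamma=\frac1{bL},\qquad Y=Y(\Delta)=\Big\lceil \frac{50\,bL\Delta}{\epsilon^2}\Big\rceil .$$

### 3.2 Learning System

An *environment* consists of integers $s^i_t\in[s_{\min},s_{\max}]$, with $s_{\max}\ge1$, and reals $c^i_t\ge0$. It is fixed before the run. For message size $m$, define

$$a^i(t)=\min\Big\{u\ge t:\sum_{v=t}^uc^i_v\ge m\Big\},\qquad \mathrm{TxT}^i(t)=a^i(t)-t+1 .$$

We require $\mathrm{TxT}^i(t)\le W$. Note that $a^i$ is nondecreasing.

In slot $t$, a free client either computes up to $s^i_t$ gradients in sequence or starts an upload. The message is fixed when the upload starts. The client is then busy through slot $a^i(t)$, at the end of which the server receives the message. The server may broadcast after every slot. This differs from [1], where only the uploading client receives the global model.

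An algorithm has *horizon* $P\in\{0,\dots,W-1\}$ if its actions in slot $t$ use no link tokens beyond slot $t+P-1$. This corresponds to $T_{pred}$ in [1]. Our lower bounds allow arbitrary message contents, shared randomness, access to all clients' forecasts, and knowledge of all computation tokens. Our strategy sends one model-sized vector per upload and does not predict computation.

### 3.3 System Components

Time is divided into blocks of $W$ slots, and *frame* $j$ consists of blocks $j$ and $j+1$. The server draws independent bits $\zeta_j$, $j\ge-1$, each equal to one with probability $1/3$. Frame $j$ is *active* if $(\zeta_{j-2},\zeta_{j-1},\zeta_j)=(0,0,1)$, which has probability $4/27$. Work is started only in active frames. Any two of them are separated by a full block, so all clients are free when one begins.

Each active frame uses a *mode* $(h,p,d)$, consisting of a workload $h$ that is a power of two, an upload probability $p$, and a duration cap $d$. Write $q_h=\max\{1,b/h\}$. Slot $t$ is *admissible* for client $i$ if $\mathrm{TxT}^i(t)\le d$.

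#### 3.3.1 Server

> **Algorithm 1: Server in an active frame**
> 1. Draw and broadcast a mode as in Section 3.4.
> 2. Open a *stage* by broadcasting the current model $\mathbf x$.
> 3. Accept the first $q_h$ uploads of this stage, breaking ties by client index. Discard all other uploads.
> 4. At the end of the slot in which the $q_h$-th upload is accepted, *close* the stage. Subtract $\gamma$ times the sum of the accepted messages from $\mathbf x$ and return to step 2.
> 5. When the frame ends, apply any remaining accepted messages in the same way and stop.

The server also draws $J$ uniformly from $\{1,\dots,Y\}$ at the outset. It outputs the point at which the $J$-th accepted gradient was evaluated. It broadcasts $J$ and the running count, so if this point is an intermediate local iterate, the client sends it in place of its usual message.

#### 3.3.2 Client

> **Algorithm 2: Client $i$ in a stage**
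>
> From the opening of the stage, or as soon as the client is free, repeat the following *attempt*.
> 1. Compute $h$ gradients. If $h\le b$, evaluate all of them at $\mathbf x$. Otherwise, take $h$ SGD steps of size $\gamma$ from $\mathbf x$.
> 2. Wait for the first later admissible slot $t$.
> 3. Toss a coin with heads probability $p$. On heads, start uploading the sum of the gradients in slot $t$. On tails, stay idle through slot $a^i(t)$.
>
> When the stage ends, abandon the current attempt unless it is an upload in progress.

An attempt takes the same time for either outcome of its coin. After tails, however, the client can join the next stage immediately.

### 3.4 Randomized Trigger for Uploading

For $R'\ge1$, define

$$\rho(R')=\min\big\{N^{1/2},R'^{1/2},(\kappa^2N)^{1/4},(\kappa R')^{1/3}\big\},\qquad \theta(R')=\max\{1,\rho(R')/\kappa\}.$$

Since $\rho^2\theta^2=\max\{\rho^2,\rho^4/\kappa^2\}$ and $\rho^2\theta=\max\{\rho^2,\rho^3/\kappa\}$, these quantities satisfy

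$$\min\{N/\theta^2,\ R'/\theta\}=\rho^2. \tag{1}$$

The available caps are $d=W$ and, if $P\ge1$, the distinct numbers $\min\{2^j,P\}$ for $j\ge0$. Horizon $P$ suffices to test admissibility for each of them. Put $R_W=R$, and $R_d=2$ for $d\le P$.

The server draws a size $n$ uniformly from the $\ell=1+\lfloor\log_2(2Ws_{\max})\rfloor$ powers of two in $[1,2Ws_{\max}]$. It draws a cap $d$ with probability proportional to $\rho(R_d)$. Let $\hat\theta$ be the largest power of two not exceeding $\theta(R_d)$. A fair coin then selects one of two modes:

$$\text{I}:\ \Big(n,\ \frac1{\rho(R_d)},\ d\Big),\qquad\quad \text{II}:\ \Big(\hat\theta n,\ \frac1{\hat\theta\rho(R_d)},\ d\Big). \tag{2}$$

We write

$$\Lambda=\ell\sum_d\rho(R_d)=O\big((\rho(R)+\log(P+1))\log(2Ws_{\max})\big).$$

## 4 Mode Design and Convergence Analysis

### 4.1 Assumptions and Main Results

**Assumption 4.1.** The gradient of $F$ is $L$-Lipschitz.

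**Assumption 4.2.** Each gradient computation of client $i$ uses a fresh sample. At $\mathbf x$, it has mean $\nabla f^i(\mathbf x)$ and variance at most $\sigma^2$.

**Assumption 4.3.** For all $i$ and $\mathbf x$, we have $\|\nabla f^i(\mathbf x)-\nabla F(\mathbf x)\|\le\phi$, where $\phi\le\epsilon/5$.

These assumptions hold throughout. The required work $Y$ is essentially proportional to $\Delta$, so we compare algorithms by the gaps they can solve before a common deadline. An algorithm has *slowdown at most $r$* if, for all sufficiently large $\Delta$, it solves gap $\Delta$ by slot $T$ whenever some clairvoyant algorithm solves gap $r\Delta$ by slot $T$ in the same environment. The threshold on $\Delta$ may not depend on the environment or on $T$.

**Theorem 4.1.** *Fix $N,W,P,s_{\min},s_{\max},L,\epsilon$, and let $\rho=\rho(W/(P+1))$.*

*(i) For every $\sigma$, the strategy of Section 3 has slowdown at most $C\Lambda$.*

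*(ii) If $\rho\ge2$, there is a $\sigma$ for which no algorithm with horizon $P$ has slowdown at most $c\rho$, even when $\phi=0$.*

The proof uses an explicit description of the benchmark. For an interval $I$ of slots, the number of gradients that client $i$ can compute and deliver within $I$ is

$$n^i(I)=\max\Big\{\sum_{v\in I,\,v<t}s_v^i:\ t\in I,\ a^i(t)\in I\Big\},$$

with $\max\emptyset=0$. Define

$$w(I)=\max\Big\{\max_in^i(I),\ \min\Big(b,\sum_in^i(I)\Big)\Big\}. \tag{3}$$

The *yield* of a time interval is the largest sum of $w$ over a family of disjoint subintervals, which we call *rounds*. Let $V(T)$ be the yield of $[1,T]$.

**Theorem 4.2.** *In every environment, a clairvoyant algorithm solves gap $\Delta$ by slot $T$ if $V(T)\ge Y$. If $L\Delta\ge C\epsilon^2$, no algorithm does so unless $V(T)\ge c_0Y$, where $c_0>0$ is universal.*

Suppose that $V(T)/T$ has a limit $v>0$. (In periodic environments the limit exists by superadditivity.) For large $\Delta$, the optimal clairvoyant time is then $\Theta(Y/v)$, and our strategy needs $O(\Lambda Y/v)$ slots. In such environments, slowdown is therefore a ratio of wall-clock times.

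For the lower bounds, a *schedule* $\pi$ records how many gradients each client computes in each slot and when it uploads. Let $n^i_\pi(I)$ count the gradients that client $i$ computes in $I$ before an upload that ends in $I$. Define $w_\pi$ and $V_\pi$ from these counts as above, so that $V_\pi\le V$. Appendix A proves the following lemma.

**Lemma 4.3.** *Let $L\Delta\ge C\epsilon^2$. For every $T$ there is a random problem with $\phi=0$ and gap at most $\Delta$, whose distribution depends on neither the environment nor the algorithm, with the following property. If an algorithm solves gap $\Delta$ by slot $T$ in an environment, its schedule on this problem satisfies $\mathbb E V_\pi(T)\ge c_0Y$.*

### 4.2 Motivation of the Mode Design

This subsection is informal. Suppose that the clairvoyant algorithm completes $M$ rounds during one outage. If clients upload with probability $p$, the server makes about one update per $1/p$ rounds. Each update leaves a fraction $p$ of the clients sending obsolete messages, so a fraction $p^2M$ is stuck by the end of the outage. The best choice is $p\approx M^{-1/2}$. Only $M\lesssim\min\{N,R\}$ matters, because a stuck client misses at most one opportunity and unpredictable rounds last more than $P$ slots.

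When $\kappa$ is small, waiting has a benefit. During $\rho$ rounds, every client can gather $\rho/\kappa$ times the work of one clairvoyant upload. Mode II exploits this with larger and rarer uploads, which produces the exponents $1/4$ and $1/3$.

### 4.3 Proof of Convergence

**Lemma 4.4.** *Consider updates $\mathbf x\leftarrow\mathbf x-\gamma\sum_{j=1}^n\mathbf g_j$, each using $n\le b$ gradients evaluated at the current $\mathbf x$. Suppose that the batch sizes and contributing clients are fixed, and that at least $Y$ gradients are used. The evaluation point of a uniformly chosen one of the first $Y$ gradients has $\|\nabla F\|\le\epsilon$ with probability at least $22/25$.*

*Proof.* Let $\bar{\mathbf g}$ be the conditional mean of the batch average, so that $\|\bar{\mathbf g}-\nabla F(\mathbf x)\|\le\phi$. Smoothness and $L\gamma n\le1$ give

$$\begin{aligned}\mathbb E[F(\mathbf x^+)\mid\mathbf x]-F(\mathbf x)&\le-\gamma n\langle\nabla F(\mathbf x),\bar{\mathbf g}\rangle+\frac{\gamma n}2\|\bar{\mathbf g}\|^2+\frac{L\gamma^2n\sigma^2}2\\&\le-\frac{\gamma n}2\Big(\|\nabla F(\mathbf x)\|^2-\phi^2-\frac{\sigma^2}b\Big).\end{aligned}$$

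Truncate the last batch at the $Y$-th gradient and sum. The chosen point satisfies $\mathbb E\|\nabla F\|^2\le 2bL\Delta/Y+\phi^2+\sigma^2/b\le3\epsilon^2/25$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.2.* Necessity follows from Lemma 4.3. For sufficiency, take optimal rounds. By (3), the value $w(I)$ of each round is a sum of workloads of at most $n^i(I)$ per client, where either only one client works or the total is at most $b$. Use local SGD steps in the first case and one pooled update in the second. With the output rule of Section 3.3.1, Lemma 4.4 applies. ∎

The schedule of our online strategy does not depend on gradient values, so Lemma 4.4 applies conditionally on it. It remains to count accepted gradients.

Fix an active frame and a mode. An *$h$-job* is a client $i$ together with an interval of the frame, called its *window*, with the following property. The window contains an admissible slot $t$, the slot $a^i(t)$, and at least $h$ computation tokens of client $i$ before $t$.

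A job is *exposed at slot $u$* if its window begins after $u$, and an upload of its client from some admissible slot $t'\le u$ would still be running in the first slot of the window. Monotonicity of $a^i$ gives the following fact.

**(E)** A job is not exposed at $u$ if its client has an earlier job, with a disjoint window, that also begins after $u$.

Indeed, the earlier job has a slot $t>t'$, so $a^i(t')\le a^i(t)$, and $a^i(t)$ precedes the later window.

**Lemma 4.5.** *Let $\mathcal J$ be a set of $h$-jobs in which the windows of each client are disjoint. Suppose that every slot lies in the windows of at most $A$ jobs, and that at most $B$ jobs are exposed at any slot. Then the expected number of gradients accepted in the frame is at least*

$$\frac{h\,|\mathcal J|}{1/p+(A+pB)/q_h}. \tag{4}$$

*Proof.* Let $Z$ be the number of accepted uploads. At most $Z/q_h$ stages close.

We reveal the coins in a particular order. When a stage opens, the timing of all attempts that would be made if it never closed is already determined, because it does not depend on their coins. Order these attempts by finishing slot and then by client index. *Inspect* their coins in this order until $q_h$ heads appear or the frame ends. The accepted uploads are exactly the inspected heads. Each inspection gives heads with conditional probability $p$, so the expected number of inspections in the frame is $\mathbb EZ/p$.

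When a stage closes in slot $u$, each client has at most one attempt that has reached step 3 and finishes after $u$. Its coin has not been inspected. Reveal it now; it is heads with conditional probability $p$. These coins, with those revealed earlier, determine which clients are busy when the next stage opens.

Divide the jobs into three types.

*The window contains a closing slot.* There are at most $AZ/q_h$ such jobs.

*The window contains no closing slot, but in its first slot the client is still uploading for an earlier stage.* That stage closed at a slot where the job was exposed, and the client's coin revealed there was heads. Each closing accounts for at most $pB$ such jobs in conditional expectation. Their expected number is thus at most $pB\,\mathbb EZ/q_h$.

*All remaining jobs.* Such a job lies within one stage, which its client has joined by the start of the window. Fix a client and a stage. We claim that the client's $k$-th attempt finishes by the end of its $k$-th such window. By induction, the attempt begins no later than that window. It therefore has $h$ gradients before the job's admissible slot $t$, selects a slot no later than $t$, and finishes by $a^i(t)$. These attempts finish within the frame and before any closing of the stage, so all of them are inspected.

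Adding the three counts gives $|\mathcal J|\le\mathbb EZ\,\big(1/p+(A+pB)/q_h\big)$. ∎

**Lemma 4.6.** *Suppose that admissible uploads last at most $d$ slots. Consider disjoint rounds in the frame, each with at least $d/R'$ slots. Let each round be the window of between $1$ and $q_n$ jobs of size $n$, belonging to distinct clients, and let $\mathcal J$ be the set of these jobs. Let $X_{\rm I},X_{\rm II}$ be the expected numbers of accepted gradients in the modes (2), with $R'$ in place of $R_d$. Then*

$$X_{\rm I}+X_{\rm II}\ge\frac{n|\mathcal J|}{8\rho(R')}.$$

*Proof.* Write $\rho=\rho(R')$ and $\theta=\theta(R')$. A window exposed at $u$ begins in $(u,u+d)$, and at most $R'+1\le2R'$ rounds begin there. Together with (E), this allows

$$B=\min\{N,\,2R'q_n\}. \tag{5}$$

If $\rho\le\kappa$, then $\theta=1$, and (1) gives $B\le2\rho^2q_n$. In mode I with $A=q_n$, the denominator of (4) is at most $\rho+1+2\rho\le4\rho$, as required.

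Now let $\rho>\kappa$ and $\lambda=\lceil\rho\rceil$. Number the rounds chronologically. Call a job in round $r$ *rare* if $r>\lambda$ and its client has no job in rounds $r-\lambda,\dots,r-1$. Call the other jobs *frequent*.

Consider a frequent job in round $r$ that is exposed at $u$. Either $r\le\lambda$, or its client has a job in one of the preceding $\lambda$ rounds, and that round begins at or before $u$ by (E). In both cases, $r$ is among the first $\lambda$ rounds beginning after $u$. For the frequent jobs we may therefore take $A=q_n$ and $B=\lambda q_n$. The denominator of (4) in mode I is at most $\rho+1+\lambda/\rho\le4\rho$, so

$$X_{\rm I}\ge n|\mathcal J_{\rm frequent}|/(4\rho).$$

For a rare job in round $r$, extend its window back to the start of round $r-\lambda$. Every round has at least $n/s_{\max}$ slots and hence gives every client at least $n/\kappa$ tokens. Since $\lambda n/\kappa\ge\hat\theta n$, the result is a $\hat\theta n$-job.

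The extended windows of each client are disjoint, and we may take $A=(\lambda+1)q_n$. Each extended window begins at the start of a round, with at most $q_n$ beginning at the same one, so (5) remains valid. Using $q_{\hat\theta n}\ge\max\{1,q_n/\hat\theta\}$, the denominator of (4) in mode II, divided by $\hat\theta$, is at most

$$\rho+(\lambda+1)+\frac1\rho\min\Big\{\frac N{\hat\theta^2},\frac{2R'}{\hat\theta}\Big\}\le\rho+3\rho+4\rho .$$

The last step uses $\hat\theta>\theta/2$ and (1). Thus $X_{\rm II}\ge n|\mathcal J_{\rm rare}|/(8\rho)$. ∎

*Proof of Theorem 4.1(i).* Let $V_j$ be the yield of frame $j$. Let $X_j$ be the number of gradients accepted in that frame, with $X_j=0$ if it is inactive.

*One frame.* Take optimal rounds and workloads as in the proof of Theorem 4.2. Round each positive workload down to a power of two. This keeps at least half of the total and leaves at most $q_n$ workloads of size $n$ per round.

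Assign each workload to the smallest cap $d$ that admits its upload. If $d\le P$, that upload lasts more than $d/2$ slots. If $d=W$, it lasts at least $P+1$ slots. In both cases its round has at least $d/R_d$ slots. Hence Lemma 4.6 applies to the class $\mathcal J_{n,d}$ of size $n$ and cap $d$. Each of its two modes is drawn with probability $\rho(R_d)/(2\Lambda)$, so

$$\mathbb EX_j\ge\frac4{27}\sum_{n,d}\frac{n|\mathcal J_{n,d}|}{16\Lambda}\ge\frac{V_j}{216\Lambda}. \tag{6}$$

*Covering the time axis.* We claim that $V(T)\le3\sum_{j\le\lceil T/W\rceil}V_j$. A round of at most $W$ slots that begins in block $j$ lies in frame $j$. Such rounds contribute at most $\sum_jV_j$.

All gradients that a client can compute in block $j$ can be delivered within frame $j$. Moreover, (3) is monotone and subadditive in the vector $(n^i)_i$. The value of a longer round is therefore at most the sum of $V_j$ over the blocks it meets. Each block meets at most two longer rounds, which proves the claim.

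*Concentration.* Put $M=2NWs_{\max}$, so that $V_j,X_j\le M$. Let $X$ be the sum of $X_j$ over the frames completed by slot $T$. At most two of the frames above are omitted, so (6) gives

$$\mathbb EX\ge\frac{V(T)/3-2M}{216\Lambda}.$$

Suppose that $Y\ge M$ and $V(T)\ge C\Lambda Y$, with $C$ large enough that $\mathbb EX\ge160Y$. The variables $X_j$ and $X_{j'}$ are independent for $|j-j'|\ge3$, so $\operatorname{Var}X\le5M\,\mathbb EX$. Chebyshev's inequality gives $\Pr(X<Y)\le20M/\mathbb EX\le1/8$. By Lemma 4.4, the total failure probability is at most $1/8+3/25<1/4$.

Finally, if a clairvoyant algorithm solves gap $C'\Lambda\Delta$ by slot $T$, for a sufficiently large universal $C'$, then Theorem 4.2 gives $V(T)\ge C\Lambda Y$. ∎

The proof shows that a task is long enough once $Y\ge2NWs_{\max}$ and $L\Delta\ge C\epsilon^2$.

### 4.4 Alternatives to Exact Prediction

**Corollary 4.7.** *The following slowdowns are achievable.*

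*(a) $O(\ell)$ with $P=0$, if uploads can be cancelled.*

*(b) $O(\ell)$ with $P=1$, if the algorithm's link tokens are doubled and those of the benchmark are not.*

*(c) $O(\rho(2\eta)\,\ell\log(2W))$ with $P=0$, if in each slot the client receives an estimate $\hat d$, fixed with the environment, such that $1\le\hat d\le\mathrm{TxT}\le\eta\hat d$.*

*Proof.* In each case only the bound for one frame changes.

(a) Use the modes $(n,1,W)$ and cancel uploads when a stage ends. No job is of the second type in Lemma 4.5, so the denominator of (4) is $2$. Cancellation does not help the benchmark, because a cancelled upload delivers nothing and counts as idling in Appendix A.

(b) Equivalently, messages have size $m/2$. Let $S(t)=\sum_{u\le t}c^i_u$, and call $t$ admissible if $(S(t-1),S(t)]$ contains a multiple of $m/2$. Every full-size upload contains a half-size upload starting at its first admissible slot, so all jobs are preserved. A half-size upload from an admissible slot ends no later than the next admissible slot. A job is therefore of the second type only if its client uploads from the last admissible slot before the window, which has probability at most $p$. With $h=n$ and $p=1/2$, the count in Lemma 4.5 becomes $|\mathcal J|\le3\,\mathbb EZ+|\mathcal J|/2$.

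(c) For each power of two $d\le2W$, call a slot admissible if $\hat d\le d$. Assign each workload to the smallest such $d$. Admissible uploads last at most $\eta d$ slots, and the assigned rounds have at least $d/2$ slots. Apply Lemma 4.6 with $R'=2\eta$. ∎

## 5 Hard Environments

### 5.1 Scenario

Let $\rho=\rho(R)\ge2$ and $\theta=\theta(R)$, and set

$$\nu=\lfloor\rho/2\rfloor,\qquad g=\max\{1,\lceil\nu/\kappa\rceil\}\le\theta,\qquad H=\nu g .$$

Form $\nu$ *groups*, each consisting of $2H$ *teams* of $g$ clients. A *period* has $2(P+1)$ slots. A *sweep* has $\tau=2\nu(P+1)$ slots and assigns one period to each group in a fixed order. A *cycle* consists of $H$ sweeps. By (1), we use $2H^2\le N$ clients, and a cycle has $2\nu^2g(P+1)\le W$ slots.

#### 5.1.1 Dynamic Computation Resources

A group's clients receive $s_{\max}$ tokens in each of the first $P+1$ slots of its period. All other computation tokens equal $s_{\min}$. Put $n=(P+1)s_{\max}$. Any $\tau$ consecutive slots give a client at most

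$$n+2\nu n/\kappa\le3gn \tag{7}$$

tokens. Choose $\sigma^2=gn\epsilon^2/25$, so that $gn\le b<2gn$.

#### 5.1.2 Link Variability

In each cycle, every group independently orders its teams uniformly at random. Its $j$-th team is *served* in sweep $j$, for $j\le H$. Slot $P+2$ of a group's period is its *gate*. Let $\delta=m/(2H)$. The link tokens are as follows.

- At a gate, each client of the group that was not served in an earlier sweep of the cycle receives $\delta$.
- $P$ slots after the gate, in the last slot of the period, each client of the served team receives $m-\delta$.
- In the last slot of the cycle, all $N$ clients receive $m$.

Tokens in the same slot add, and all other link tokens are zero. Every upload ends within its cycle, so $\mathrm{TxT}\le W$.

The gate tokens of a client sum to at most $m/2$ per cycle and stop once it is served. Consequently, an upload that ends before the last slot of the cycle must contain the gate at which its client is served. It must also be that client's first upload of the cycle.

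### 5.2 Results

*Proof of Theorem 4.1(ii).* Let $T$ consist of $Q$ cycles. In every period, the served team can compute $n$ gradients per client, start uploading at the gate, and finish within the period. In every realization, therefore,

$$V(T)\ge\nu HQ\,gn=vT,\qquad v=\frac{gn}{2(P+1)}. \tag{8}$$

Run any algorithm with horizon $P$ on the problem of Lemma 4.3, drawn independently of the environment. Call an upload *quick* if it lasts at most $\tau$ slots and ends before the last slot of its cycle. A quick upload contains exactly one gate of its group. Its client must thus be served at the first gate $t'$ at or after its starting slot $t$.

The decision to start in slot $t$ uses link tokens only up to slot $t+P-1<t'+P$. These do not reveal which of the more than $H$ remaining teams is served at $t'$. Hence a client's first upload of a cycle is quick with probability at most $1/H$. The expected number of quick uploads per cycle is at most $2H^2/H=2H$.

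We now bound $V_\pi(T)$ using (7) and $b<2gn$.

- A round $I$ with more than $\tau$ slots has $w_\pi(I)\le6gn|I|/\tau$. These rounds contribute at most $6gnHQ$.
- Any shorter round has value at most $3gn$. Its value is zero unless it contains a quick upload or the last slot of a cycle.

Since rounds are disjoint,

$$\mathbb EV_\pi(T)\le(6H+6H+3)\,gnQ\le\frac{15\,vT}\nu. \tag{9}$$

Take the largest multiple $T$ of the cycle length with $15vT/\nu<c_0Y$. By Lemma 4.3 and (9), the algorithm fails to solve gap $\Delta$ by slot $T$ in some realization. For large $\Delta$ we have $vT\ge c_0\nu Y/30$. By (8) and Theorem 4.2, a clairvoyant algorithm solves gap $c_0\nu\Delta/60$ by slot $T$ in every realization. Since $\nu\ge\rho/4$, the claim follows. ∎

The separation also holds in wall-clock time. The clairvoyant algorithm solves gap $\Delta$ within $Y/v+W$ slots, while guaranteeing this with horizon $P$ takes $\Omega(\rho Y/v)$ slots.

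For $P=0$, the proof also works with $\delta=0$. Every link token is then zero or at least $m$, so multiplying the link rates by any factor greater than one does not help. For $P\ge1$, the construction leaves little spare link capacity, and Corollary 4.7(b) shows that some such restriction is necessary.

**Proposition 5.1.** *Let $\rho_{\det}=\min\{N,R,\sqrt{\kappa N}\}\ge4$. There is a $\sigma$ such that every algorithm with horizon $P$ whose schedule is a deterministic function of the visible tokens has slowdown at least $c\rho_{\det}$.*

*Proof.* Take $\nu=\lfloor\rho_{\det}/4\rfloor$ and define $g$, $n$, $\sigma$, periods, sweeps and computation tokens as before. Use $\nu$ groups of $g$ clients, cycles of two sweeps, and $\delta=m/4$. This is feasible because $\nu g\le\max\{\nu,2\nu^2/\kappa\}\le N$ and $4\nu(P+1)\le W$.

Serve a client in the first sweep if it has not started an upload in this cycle by its first gate. Otherwise, serve it in the second sweep. Decisions up to the gate cannot depend on this choice, so simulating the schedule defines a fixed environment.

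No upload is quick. A client served in the first sweep misses its gate, and the first upload of any other client spans two gates. The argument for (9) thus bounds $V_\pi$ by $15gn$ per cycle. Each group member is served once per cycle, and at most $g$ are served per period, so $V$ is at least $\nu gn$ per cycle. We conclude as before. ∎

With exact forecasts, the trigger of [1] is of this kind, whatever aggregation weights are used. For $\kappa=\infty$ and $R\ge N$, its worst-case slowdown is $\Omega(N)$, whereas ours is $\tilde O(\sqrt N)$.

## 6 Conclusion

For smooth nonconvex FL with irrevocable uploads and a free downlink, we determined the worst-case cost of a limited link forecast on long tasks, up to logarithmic factors. The cost follows a square-root law under erratic computation, and a cube-root or fourth-root law under steady computation. Randomly withholding uploads attains it, and the ability to cancel uploads reduces it to a logarithm.

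These are worst-case statements, and we have not optimized constants or run experiments. The exact logarithmic factor remains open, as do matching results for convex losses and for accuracies below the heterogeneity floor.

## References

[1] M. Wu, M. Boban, and F. Dressler, "Flexible Training and Uploading Strategy for Asynchronous Federated Learning in Dynamic Environments," *IEEE Transactions on Mobile Computing*, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *AISTATS*, 2017.

[3] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous Federated Optimization," arXiv:1903.03934, 2019.

[4] J. Nguyen et al., "Federated Learning with Buffered Asynchronous Aggregation," in *AISTATS*, 2022.

[5] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph Oracle Models, Lower Bounds, and Gaps for Parallel Stochastic Optimization," arXiv:1805.10222, 2018.

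[6] A. Tyurin and P. Richtárik, "Optimal Time Complexities of Parallel Stochastic Optimization Methods Under a Fixed Computation Model," arXiv:2305.12387, 2023.

[7] A. Tyurin, "Tight Time Complexities in Parallel Stochastic Optimization with Arbitrary Computation Dynamics," arXiv:2408.04929, 2024.

[8] A. Maranjyan, A. Tyurin, and P. Richtárik, "Ringmaster ASGD: The First Asynchronous SGD with Optimal Time Complexity," in *ICML*, 2025.

[9] A. Tyurin and P. Richtárik, "On the Optimal Time Complexities in Decentralized Stochastic Asynchronous Optimization," arXiv:2405.16218, 2024.

[10] H.-S. Lee and J.-W. Lee, "Adaptive Transmission Scheduling in Wireless Networks for Asynchronous Federated Learning," arXiv:2103.01422, 2021.

[11] C.-H. Hu, Z. Chen, and E. G. Larsson, "Scheduling and Aggregation Design for Asynchronous Federated Learning over Wireless Networks," arXiv:2212.07356, 2022.

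[12] B. Matthiesen, N. Razmi, I. Leyva-Mayorga, A. Dekorsy, and P. Popovski, "Federated Learning in Satellite Constellations," arXiv:2206.00307, 2022.

[13] M. Twelftree, D. Lemphers, A. He, and Y. Yang, "Not Every Sync Is Safe: Calibrated DiLoCo Scheduling for Shared AI Infrastructure," arXiv:2607.02544, 2026.

[14] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental Limits of Age-of-Information in Stationary and Non-stationary Environments," arXiv:2001.05471, 2020.

[15] S. Ghadimi and G. Lan, "Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming," *SIAM Journal on Optimization*, 2013.

[16] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive Non-Preemptive Call Control," in *SODA*, 1994.

[17] D. Alistarh and J. Aspnes, "Sub-Logarithmic Test-and-Set against a Weak Adversary," in *DISC*, 2011.

[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming*, 2020.

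[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming*, 2023.

[20] A. Tyurin, "Proving the Limited Scalability of Centralized Distributed Optimization via a New Lower Bound Construction," arXiv preprint, 2025.

[21] D. Zhou, "Sharp First-Order Lower Bounds for Higher-Order Smooth Nonconvex Optimization," arXiv:2606.05438, 2026.

## Appendix A: Proof of Lemma 4.3

### A.1 The Hard Loss

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Fix a smooth $\Phi:\mathbb R\to[0,4]$ with $0\le\Phi'\le1$, where $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Put $\Pi(z)=\int_0^{-z}\Gamma(u)\,du\ge0$.

Let $K,\beta\ge1$ be integers and $k=2\beta-1$. For $\mathbf y\in\mathbb R^{K\times k}$ and a scalar function $\psi$, write

$$z_{jl}=\sqrt k\,y_{jl},\qquad\bar\psi_j=\frac1k\sum_{l=1}^k\psi(z_{jl}).$$

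Set $G_1=1$ and $G_j=\Gamma(\bar\Gamma_{j-1})$ for $j>1$, and define

$$f(\mathbf y)=\sum_{j=1}^K\big(\bar\Pi_j-G_j\bar\Phi_j\big).$$

As a function of $\mathbf y$, the average $\bar\psi_j$ has gradient norm at most $\sup|\psi'|$ and Hessian norm at most $\sup|\psi''|$. Each summand of $f$ involves at most two neighboring rows. Moreover, $z\Gamma'(z)$ and $z\Phi'(z)$ are bounded, and $z\Pi'(z)\ge0$. Hence

$$\|\nabla^2f\|\le C,\quad\|\nabla f\|\le C\sqrt K,\quad\langle\nabla f(\mathbf y),\mathbf y\rangle\ge-CK,\quad f(\mathbf 0)-\inf f\le4K. \tag{10}$$

Suppose that $\bar\Gamma_K<3/4$, and let $j$ be the first row with $\bar\Gamma_j<3/4$. Then $G_j=1$, and more than $k/4$ entries of this row have $z_{jl}<3/4$. The contribution of $G_{j+1}$ to the partial derivatives is nonpositive, so each of these entries satisfies

$$\frac{\partial f}{\partial y_{jl}}\le\frac{\Pi'(z_{jl})-\Phi'(z_{jl})}{\sqrt k}\le-\frac1{\sqrt k}.$$

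Thus $\|\nabla f\|\ge1/2$ whenever $\bar\Gamma_K<3/4$.

Let $U$ be a uniformly random $D\times Kk$ matrix with orthonormal columns. For $r=C_0K$ and $\vartheta=\Phi-\Phi(0)$, define

$$\chi(\mathbf x)=r\,\vartheta(\|\mathbf x\|/r)\frac{\mathbf x}{\|\mathbf x\|},\qquad\Psi(\mathbf x)=f\big(U^\top\chi(\mathbf x)\big)+\frac14\sqrt{1+\|\mathbf x\|^2}.$$

The map $\chi$ is the identity on the ball of radius $r$ and satisfies $\|\chi\|\le2r$. Its Jacobian has norm at most one and is $(C/r)$-Lipschitz. By (10), $\Psi$ is $C_1$-smooth for a universal $C_1$ and has gap at most $4K$.

For $\|\mathbf x\|>r$, the radial derivative of $\Psi$ is at least $1/(4\sqrt2)-CK/r$, which exceeds $1/8$ for a large universal $C_0$. For $\|\mathbf x\|\le r$, we have $\|\nabla\Psi\|\ge\|\nabla f\|-1/4$. Consequently, with $\mathbf y=U^\top\chi(\mathbf x)$,

$$\bar\Gamma_K(\mathbf y)<3/4\quad\Longrightarrow\quad\|\nabla\Psi(\mathbf x)\|>1/8. \tag{11}$$

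To answer a gradient query, let $j^*$ be the largest index with $G_{j^*}(\mathbf y)>0$, and draw $l$ uniformly from $\{1,\dots,k\}$. Holding $j^*$ fixed, put

$$\hat{\mathbf g}(\mathbf y,l)=\nabla\Big[\sum_j\bar\Pi_j-\sum_{j<j^*}G_j\bar\Phi_j-G_{j^*}\Phi(z_{j^*l})\Big]. \tag{12}$$

For $j>j^*$, both $G_j$ and its gradient vanish, since $G_j\ge0$. Thus (12) is unbiased for $\nabla f$. Its error is zero if $k=1$ and has norm at most $C\sqrt k$ in general. The squared error is therefore at most $C_2(\beta-1)$ for a universal $C_2\ge1$. The oracle for $\Psi$ substitutes $\hat{\mathbf g}$ for $\nabla f$ in the chain rule.

All clients receive the loss and the correspondingly scaled oracle given by

$$F(\mathbf x)=\frac{64C_1\epsilon^2}L\,\Psi\Big(\frac{L\mathbf x}{8C_1\epsilon}\Big),\qquad K=\Big\lfloor\frac{L\Delta}{256C_1\epsilon^2}\Big\rfloor,\qquad\beta=1+\Big\lfloor\frac{\sigma^2}{64C_2\epsilon^2}\Big\rfloor.$$

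This scaling multiplies gradients by $8\epsilon$. The problem satisfies our assumptions with $\phi=0$ and has gap at most $\Delta$. If $L\Delta\ge256C_1\epsilon^2$, we also have $\beta\le b$ and $\beta K\ge cY$. We work with the unscaled function below.

### A.2 What a Schedule Can Reveal

Fix an environment and a schedule $\pi$. The server's *past* after slot $t$ consists of all queries that a client made before one of its uploads that ended by $t$. The past of a query consists of its client's earlier queries and the server's past after the preceding slot. Every past contains the past of each of its members.

Define ranks recursively. The rank $\mathrm{rk}(S)$ of a past $S$ is the largest $j\ge1$ such that $S$ contains $\beta$ queries of rank at least $j-1$, or zero if there is no such $j$. The rank of a query is that of its past. Rank is monotone under inclusion. Hence all members of $S$ have rank at most $\mathrm{rk}(S)$, and at most $\beta-1$ of them attain it.

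Condition on the algorithm's random seed and on the indices $l_v$ of all potential queries $v$. Let $\mathcal K(S)$ consist of all positions in rows $1,\dots,\mathrm{rk}(S)$, together with $(\mathrm{rk}(S)+1,l_v)$ for each $v\in S$ of rank $\mathrm{rk}(S)$. Positions beyond row $K$ are ignored. Let

$$\mathcal K^+(v)=\mathcal K(\mathrm{past}(v))\cup\{(\mathrm{rk}(v)+1,l_v)\}.$$

Then $\mathcal K^+(v)\subseteq\mathcal K(S)$ whenever $v\in S$.

On runs with schedule $\pi$, each query point and the output is a fixed function of the answers in its past. Extend these functions arbitrarily to other inputs. Define the *censored run* for $\pi$ by using these functions, but answering each query $v$ with both the argument and the value of $\hat{\mathbf g}$ set to zero outside $\mathcal K^+(v)$.

By induction, a point $\mathbf x$ of the censored run with past $S$ depends only on the columns of $U$ indexed by $\mathcal K(S)$. Given these columns, every other column is uniform on the unit sphere of a subspace of dimension at least $D-Kk$. Since $\|\chi(\mathbf x)\|\le2r$, Markov's inequality gives

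$$\Pr\big(|z_{jl}|>1/2\big)\le\frac{16kr^2}{D-Kk}\qquad\text{for }(j,l)\notin\mathcal K(S).$$

The numbers of schedules, points and positions are bounded in terms of $N,T,s_{\max},K,k$ alone. We can therefore choose $D$, independently of the environment and the algorithm, so that the following event has probability at least $3/4$: for *all* schedules, every point of the censored run has $|z_{jl}|\le1/2$ outside its set $\mathcal K(S)$.

On this event, a point with past $S$ satisfies

$$\bar\Gamma_j\le(\beta-1)/k<1/2\qquad\text{for all }j>\mathrm{rk}(S). \tag{13}$$

At a query $v$, this implies $j^*\le\mathrm{rk}(v)+1$, with the same $j^*$ before and after censoring. In addition, $\Pi'$ vanishes at all censored positions. By (12), censoring does not change the answer.

By induction, the true run coincides with the censored run of its own schedule, even if that schedule was chosen from observed gradients. By (11) and (13), its output can meet the target only if the server's rank after slot $T$ is at least $K$. An algorithm that succeeds with probability $3/4$ thus reaches rank $K$ with probability at least $1/2$.

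### A.3 From Rank to Yield

Let $\omega(t)$ be the server's rank after slot $t$, with $\omega(0)=0$. We prove $V_\pi(t)\ge\beta\,\omega(t)/3$ by induction on $t$.

Suppose that a query $v$ in slot $u+1$ has $\mathrm{rk}(v)\ge\omega(u)+2$. Its past contains $\beta$ queries of rank at least $\mathrm{rk}(v)-1>\omega(u)$. None of them is in the server's past, so all belong to the same client as $v$. Ranks are nondecreasing along a client's queries. Hence the query $\beta$ places before $v$ has rank at least $\mathrm{rk}(v)-1$.

Now let $\omega(t)\ge1$, and choose $\beta$ queries of rank at least $\omega(t)-1$ in the server's past. From each chosen query $v$, step back by $\beta$ places for as long as the preceding paragraph applies. After some number $e_v\ge0$ of steps, we reach a query in a slot $u_v+1\le t$ whose rank is at most $\omega(u_v)+1$. Its rank is also at least $\omega(t)-1-e_v$, so

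$$\omega(t)-\omega(u_v)\le e_v+2 .$$

If some $e_v\ge1$, take $u=u_v$. One client computes and delivers at least $e_v\beta\ge\beta(e_v+2)/3$ gradients within $(u,t]$. Otherwise, take $u=\min_vu_v$. All $\beta\le b$ chosen queries are then computed and delivered within $(u,t]$, and $\omega(t)-\omega(u)\le2$. In both cases,

$$w_\pi((u,t])\ge\beta\,(\omega(t)-\omega(u))/3 .$$

Since $V_\pi(t)\ge V_\pi(u)+w_\pi((u,t])$, the induction is complete. Together with Section A.2, this gives $\mathbb EV_\pi(T)\ge\beta K/6\ge c_0Y$. ∎
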